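\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pth}[2]{({#1} \rightsquigarrow {#2})}

\title{Extremes of Markov random fields on large block graphs: sharp and dimension-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

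\begin{document}
\maketitle

\begin{abstract}
Given a large value $t$ at one node, a Markov random field on a block graph is known to converge, after division by $t$, to a multiplicative random walk along shortest paths. That theorem concerns a fixed graph and gives no rate. We replace it by inequalities that hold at every level $t$ and on every block graph. The first one applies to arbitrary clique distributions. It contains the limit theorem and turns clique-wise rates into a global rate with best possible constants.

Our main result is for max-stable cliques, with no condition on their size, smoothness or support. At a point $x$, the distribution functions of the rescaled field and of its limit differ by at most $\ell(1/x)/t$, where $\ell$ is the stable tail dependence function of the field. The number of nodes does not appear, the constant is optimal, and $\ell(1/x)$ is the exact order of the level at which the approximation sets in. Moreover, normalized maxima of $N$ independent copies of the field are within Kolmogorov distance $1/(eN)$ of their max-stable limit, whatever the graph. For H\"usler--Reiss cliques, the number of nodes can grow faster than any power of $t$.
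\end{abstract}

{\small\textbf{\textit{Keywords ---}} Markov random field; block graph; multivariate extremes; rate of convergence; high dimension; max-stable distribution; H\"usler--Reiss distribution}

\section{Introduction}

A large value at one node of a network changes the risk of large values at the other nodes. Graphical models describe this effect through low-dimensional building blocks, and they are most useful when the network is large. Their asymptotic justification, however, keeps the network fixed and sends the size of the shock to infinity. It does not say whether a given shock is large enough for a network with a thousand or a million nodes.

For Markov chains started in a high state, the limit is a multiplicative random walk, the tail chain \citep{smith,perfekt,rz1,js}. \citet{segers} obtained the analogue on trees. Our starting point is Theorem~3.5 in \citet{as}, which covers block graphs. It states that, under two assumptions on the cliques,
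\begin{equation}\label{eq:old}
(X/t \mid X_u=t) \stackrel{d}{\longrightarrow} A, \qquad t\to\infty,
\end{equation}
where $A_v$ is a product of increments along the shortest path from $u$ to $v$. With standardized margins, $X$ is then attracted to a max-stable distribution $G(x)=\exp\{-\ell(1/x)\}$.

Related work has widened the class of graphs and of normalizations. Location--scale limits were found for chains by \citet{psb} and for decomposable graphs by \citet{cp}, and \citet{pw} treat block graphs in the geometric framework. The limit objects are the extremal graphical models of \citet{eh} and \citet{eis}; see \citet{mes} for models with mass on sub-faces. \citet{hps} use Markov trees with max-stable pairs for statistical modelling. Such fields are in general not max-stable themselves \citep{ps}, so there is a real approximation error to control. Long stretches of a single chain have been studied under additional conditions \citep{perfekt,rz2}, and rates for sample maxima are classical in fixed dimension \citep{omey}. In high-dimensional structure learning, the distance to the limit is controlled by assumption \citep{elv}. We know of no error bound for~\eqref{eq:old} on trees or block graphs, nor of a criterion for its validity when the graph grows with $t$.

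We provide both. Theorem~\ref{thm:general} bounds the error for arbitrary cliques and implies~\eqref{eq:old} under the original assumptions. If each clique converges at rate $t^{-\gamma}$ and the increments contract in $L^\gamma$, the approximation holds on all block graphs with $o(t^\gamma)$ nodes, and this range cannot be enlarged.

The main result, Theorem~\ref{thm:main}, concerns max-stable cliques. These produce every limit that can occur in~\eqref{eq:old} under the assumptions of \citet{as} with standardized margins. We show that
\begin{equation}\label{eq:headline}
0 \le \P(A\le x)-\P(X/t\le x\mid X_u=t) \le \frac{\ell(1/x)}{t}
\end{equation}
for every block graph, every $t>0$ and every $x$. Each clique may contribute an error of order $1/t$, and yet the total is governed by $\ell(1/x)$, which can stay bounded as the number of nodes tends to infinity. A matching converse shows that the approximation fails when $t$ is of smaller order than $\ell(1/x)$ (Corollary~\ref{cor:iff}). Theorem~\ref{thm:doa} adds a rate for sample maxima that depends neither on the graph nor on the cliques.

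The proof of Theorem~\ref{thm:general} is an instance of the replacement method of \citet{lindeberg}. Summing errors over cliques in that way does not give~\eqref{eq:headline}, for which we identify a weighted inequality that is preserved from the leaves to the root (Lemma~\ref{lem:key}). We borrow the conditional law of a max-stable vector from \citet{de} and the association of such vectors from \citet{mo}. Encoding monotone kernels by random thresholds is the idea behind the duality of \citet{siegmund}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tails} contains the error bounds and Section~\ref{sec:hr} applies them to H\"usler--Reiss cliques. Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:tails} and~\ref{app:hr}.

\section{Preliminaries}\label{sec:prelim}

Operations and inequalities between vectors are component-wise, so $y\not\le z$ means that $y_v>z_v$ for some $v$. We write $\vee$ and $\wedge$ for maximum and minimum, and we put $1/\infty=0$ and $x/0=\infty$ for $x>0$.

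\subsection{Block graphs and Markov random fields}

Let $\G=(V,E)$ be a finite connected block graph, that is, a graph whose maximal biconnected subgraphs are complete. Any two nodes $v,j$ are joined by a single shortest path, with edge set $\pth{v}{j}$. Fix a root $u\in V$. Let $|v|$ be the number of edges in $\pth{u}{v}$. Let $D(v)$ be the set of nodes $j$, including $v$ itself, such that the shortest path from $u$ to $j$ visits $v$.

Number the maximal cliques $C_1,\ldots,C_m$ by increasing distance from $u$, and put $H_0=\{u\}$ and $H_i=H_{i-1}\cup C_i$. Then $C_i\cap H_{i-1}$ consists of one node $s_i$. The sets $R_i=C_i\setminus s_i$ partition $V\setminus u$.

Let $X=(X_v,v\in V)$ be a non-negative random vector with the global Markov property on $\G$. Then $X_{R_i}$ is conditionally independent of $X_{H_{i-1}}$ given $X_{s_i}$. Fix a version $K_i(a,\cdot)$, $a\ge0$, of the law of $X_{R_i}$ given $X_{s_i}=a$. Starting from $X_u=t$ and applying $K_1,\ldots,K_m$ in turn gives a version of the law of $X$ given $X_u=t$. We denote it by $\P_t$, with expectation $\E_t$.

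\subsection{Max-stable distributions and their conditional laws}\label{sec:ms}

An exponent measure on a finite set $C$ is a measure $\mu_C$ on $[0,\infty)^C\setminus\{0\}$ with $\mu_C(rB)=\mu_C(B)/r$ for $r>0$ and $\mu_C(y_v>1)=1$ for $v\in C$. Its univariate margins on $(0,\infty)$ are $\pi(\diff r)=r^{-2}\,\diff r$. The supremum $\xi$ of the points of a Poisson process with intensity $\mu_C$ satisfies
\[
\P(\xi\le z)=\exp\{-\mu_C(y\not\le z)\}.
\]
These are exactly the max-stable laws with unit-Fr\'echet margins \citep[Chapter~5]{resnick}. The stable tail dependence function maps $1/z$ to $\mu_C(y\not\le z)$.

For $s\in C$, let $Z^{(s)}$ have the law of $y/y_s$ under the restriction of $\mu_C$ to $\{y_s>1\}$. By homogeneity, for measurable $f\ge0$,
\begin{equation}\label{eq:polar}
\int f(y)\,\ind\{y_s>0\}\,\mu_C(\diff y)=\int \E[f(rZ^{(s)})]\,\pi(\diff r).
\end{equation}
Let $M^{(s)}(a)$ be the supremum of the Poisson points with $y_s\le a$, taken independent of $Z^{(s)}$. It is non-decreasing in $a\ge0$. For $a>0$,
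\begin{equation}\label{eq:cond}
(\xi\mid \xi_s\le a)\stackrel{d}{=}M^{(s)}(a),
\qquad
(\xi\mid \xi_s=a)\stackrel{d}{=}aZ^{(s)}\vee M^{(s)}(a).
\end{equation}
The first identity holds because a Poisson process is independent on disjoint sets. The second is a special case of the results in \citet{de}. To see it directly, note that exactly one point attains $\xi_s$, so that Mecke's formula and~\eqref{eq:polar} give $\E[f(\xi)]=\int \E[f(aZ^{(s)}\vee M^{(s)}(a))]\,e^{-1/a}\,\pi(\diff a)$. In particular,
\begin{equation}\label{eq:condcdf}
\P(\xi\le z\mid \xi_s=a)=\P(aZ^{(s)}\le z)\,\exp\{-\mu_C(y_s\le a,\ y\not\le z)\}.
\end{equation}
Finally, max-stable vectors are associated \citep{mo}. Hence, for non-increasing functions $h_v$ with values in $[0,1]$,
\begin{equation}\label{eq:assoc}
\E\Bigl[\prod_v h_v(\xi_v)\Bigr]\ge\prod_v\E[h_v(\xi_v)].
\end{equation}

\section{Tails of Markov random fields at finite levels}\label{sec:tails}

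After introducing the approximating field in Section~\ref{sec:setup}, we treat arbitrary cliques in Section~\ref{sec:general} and max-stable ones in Section~\ref{sec:main}. Sample maxima are the subject of Section~\ref{sec:doa}.

\subsection{Set-up}\label{sec:setup}

\begin{definition}[Tail field and random thresholds]\label{def:AT}
Let $\nu_i$ be a probability measure on $[0,\infty)^{R_i}$ for $i=1,\ldots,m$. Let the vectors $Z_i=(Z_{s_i,v},v\in R_i)\sim\nu_i$ be independent of each other and of $X$. For $v\in V$ and $x\in(0,\infty]^V$, put
\[
A_{vj}=\prod_{e\in\pth{v}{j}}Z_e \quad (j\in D(v)),
\qquad
T_v(x)=\min_{j\in D(v)}\frac{x_j}{A_{vj}},
\]
with $A_{vv}=1$. The tail field is $A=(A_v,v\in V)$, where $A_v=A_{uv}$.
\end{definition}

Thus $T_v(x)$ is the largest value at $v$ from which the multiplicative walk stays below $x$ on all of $D(v)$. The variables $T_v(x)$, $v\in R_i$, involve disjoint sets of cliques and are therefore independent. In statements about $\P_t$ we always take $x_u=\infty$.

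For the root $u$, Assumptions~3.1 and~3.4 in \citet{as} give the following two conditions.
\begin{itemize}
\item[(H1)] For every $i$, we have $K_i(t,t\,\cdot\,)\to\nu_i$ weakly as $t\to\infty$.
\item[(H2)] For every $i$ with $\P(A_{s_i}=0)>0$ and every $\eta>0$,
\[
\lim_{\delta\downarrow0}\limsup_{t\to\infty}\sup_{a\le\delta t}K_i\bigl(a,\{y:\max_v y_v>\eta t\}\bigr)=0.
\]
\end{itemize}
We measure the error within a clique by
\[
d_i(a,z)=\bigl|K_i(a,\{y:y\le z\})-\P(aZ_i\le z)\bigr|,\qquad a\ge0,\quad z\in(0,\infty]^{R_i}.
\]

\subsection{Arbitrary clique vectors}\label{sec:general}

\begin{thm}\label{thm:general}
Let $X$ be a non-negative Markov random field on the connected block graph $\G$, and let $\nu_1,\ldots,\nu_m$ be arbitrary. For all $t>0$ and $x\in(0,\infty]^{V\setminus u}$,
\begin{equation}\label{eq:general}
\bigl|\P_t(X/t\le x)-\P(A\le x)\bigr|\le\sum_{i=1}^m\E_t\bigl[d_i\bigl(X_{s_i},\,tT_{R_i}(x)\bigr)\bigr].
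\end{equation}
\begin{itemize}
\item[(a)] Under (H1) and (H2), the right-hand side tends to zero as $t\to\infty$ for every finite $x$ such that $\P(A_v=x_v)=0$ for all $v\ne u$. In particular, \eqref{eq:old} holds.
\item[(b)] Let $L,\gamma,\rho>0$. Suppose that $d_i(a,z)\le L\sum_{v\in R_i}z_v^{-\gamma}$ for all $i,a,z$, and that $\E[Z_e^\gamma]\le\rho$ for all increments. Then the right-hand side is at most
\begin{equation}\label{eq:rate}
\frac{L}{t^\gamma}\sum_{v\ne u}\frac{1+\rho+\cdots+\rho^{|v|-1}}{x_v^\gamma}.
\end{equation}
\end{itemize}
\end{thm}

If $\rho<1$, the error is thus at most $L|V|(\varepsilon t)^{-\gamma}/(1-\rho)$, uniformly in $x\ge\varepsilon$ and whatever the shape of the graph.

\begin{example}\label{ex:maxar}
Let $X_v=\rho^{1/\gamma}X_{s_i}\vee B_v$ for $v\in R_i$, where the $B_v$ are independent and $\P(B_v\le z)=\exp(-Lz^{-\gamma})$. The conditions in (b) hold with $Z_e=\rho^{1/\gamma}$. Let $x\ge A$, and suppose either that only one $x_v$ is finite or that $\G$ is a star with centre $u$. Then the error equals $1-e^{-b}$, where $b$ is the bound~\eqref{eq:rate}. So none of the coefficients in~\eqref{eq:rate} can be lowered, and the range $|V|=o(t^\gamma)$ cannot be enlarged.
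\hfill$\diamondsuit$
\end{example}

\subsection{Main result: max-stable clique vectors}\label{sec:main}

\begin{assum}\label{ass:ms}
Every $X_{C_i}$ is max-stable with unit-Fr\'echet margins and exponent measure $\mu_{C_i}$. The kernel $K_i(a,\cdot)$ is the law of the $R_i$-components of $aZ^{(s_i)}\vee M^{(s_i)}(a)$, as in~\eqref{eq:cond}, and $\nu_i$ is the law of the $R_i$-components of $Z^{(s_i)}$.
\end{assum}

The second sentence only selects versions and notation. The measures $\mu_{C_i}$ may be singular and may charge any face of the orthant. For $x\in(0,\infty]^V$, define
\begin{equation}\label{eq:ell}
\ell(1/x)=\E\Bigl[\max_{v\in V}\frac{A_v}{x_v}\Bigr]+\sum_{i=1}^m\E\Bigl[\mu_{C_i}\bigl(y_{s_i}=0,\ y_{R_i}\not\le T_{R_i}(x)\bigr)\Bigr].
\end{equation}
Theorem~\ref{thm:doa} below confirms that $\ell$ is the stable tail dependence function of the max-stable attractor of $X$. In particular, $\max_v 1/x_v\le\ell(1/x)\le\sum_v1/x_v$. By~\eqref{eq:polar}, the sum in~\eqref{eq:ell} vanishes if all increments have mean one, and we recover the formula in \citet[Corollary~3.10]{as}.

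By~\eqref{eq:condcdf}, Theorem~\ref{thm:general}(b) applies with $L=\gamma=\rho=1$. It gives the bound $t^{-1}\sum_v|v|/x_v$, which can be of order $|V|^2/t$. Much more is true.

\begin{thm}\label{thm:main}
Let $X$ be a Markov random field on the connected block graph $\G$ satisfying Assumption~\ref{ass:ms}. For all $t>0$ and $x\in(0,\infty]^{V\setminus u}$,
\begin{equation}\label{eq:main}
0\le\P(A\le x)-\P_t(X/t\le x)\le\frac{\ell(1/x)}{t}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:main2}
\P(A\le x)\,\exp\Bigl(-\frac1t\sum_{v\ne u}\frac1{x_v}\Bigr)\le\P_t(X/t\le x)\le\exp\Bigl(\frac{1-\ell(1/x)}{t}\Bigr).
\end{equation}
\end{thm}

\begin{rmk}
The bounds are sharp on every graph. If the cliques are completely dependent, the difference in~\eqref{eq:main} is zero. If all variables are independent, it equals $1-\exp\{-\ell(1/x)/t\}$. The constant $1$ in~\eqref{eq:main} is therefore optimal, and in this case the lower bound in~\eqref{eq:main2} is attained.
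\end{rmk}

Let $\theta=\ell(1,\ldots,1)\in[1,|V|]$ be the extremal coefficient of the field. Uniformly in $x\ge\varepsilon$, the error is at most $\theta/(\varepsilon t)$. Together with the upper bound in~\eqref{eq:main2}, inequality~\eqref{eq:main} determines exactly how high the level has to be.

\begin{cor}[Growing graphs]\label{cor:iff}
Consider any sequence of rooted block graphs and of fields $X^{[n]}$ satisfying Assumption~\ref{ass:ms}, with associated $A^{[n]}$ and $\ell_n$. Let $t_n\to\infty$ and let the vectors $x_n$ satisfy $\liminf_n\P(A^{[n]}\le x_n)>0$. Then
\[
\P_{ct_n}\bigl(X^{[n]}/(ct_n)\le x_n\bigr)-\P(A^{[n]}\le x_n)\to0\qquad\text{for every }c>0
\]
if and only if $\ell_n(1/x_n)=o(t_n)$.
\end{cor}

When $|V|=o(t)$, the two fields can be made close at all nodes simultaneously.

\begin{cor}[Coupling]\label{cor:coupling}
Under Assumption~\ref{ass:ms}, one can construct $X\sim\P_t$ and $A$ on one probability space in such a way that $X/t\ge A$ and, for all $\varepsilon,\eta>0$,
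\[
\P\bigl(\exists v\in V: X_v/t>(1+\eta)(A_v\vee\varepsilon)\bigr)\le\frac{1+\eta}{\eta\varepsilon}\cdot\frac{|V|}{t}.
\]
\end{cor}

\begin{example}
In Corollary~\ref{cor:coupling}, one cannot replace $|V|$ by $\theta$. Take a star with centre $u$ and $n$ leaves, with increments uniform on $\{1/2,3/2\}$. Then $\theta\le3/2$, so the distribution functions differ by at most $3/(2\varepsilon t)$ on $x\ge\varepsilon$, for every $n$. By~\eqref{eq:condcdf}, however, the leaves independently satisfy $X_v/t\in(3/4,1]$ with probability $(e^{-1/(4t)}-e^{-1/(2t)})/2\sim1/(8t)$. If $t\to\infty$ and $n/t\to\infty$, then with probability tending to one some $X_v/t$ is at distance at least $1/4$ from both possible values of $A_v$.
\hfill$\diamondsuit$
\end{example}

\subsection{Max-domains of attraction}\label{sec:doa}

Convergence of sample maxima is shown in \citet[Corollary~3.9]{as}. For max-stable cliques it takes place at a universal speed.

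\begin{thm}\label{thm:doa}
Under Assumption~\ref{ass:ms}, $G(x)=\exp\{-\ell(1/x)\}$ is a max-stable distribution function with unit-Fr\'echet margins, and the distribution function $F$ of $X$ satisfies
\begin{equation}\label{eq:sandwich}
1-\ell(1/x)\le F(x)\le\exp\{-\ell(1/x)\},\qquad x\in(0,\infty]^V.
\end{equation}
Consequently, for every integer $N\ge1$ and every such $x$,
\begin{equation}\label{eq:doa}
0\le G(x)-F^N(Nx)\le\frac1{eN}.
\end{equation}
The order $1/N$ is attained already on a path with three nodes.
\end{thm}

\section{H\"usler--Reiss cliques}\label{sec:hr}

Let every $X_{C_i}$ follow a max-stable H\"usler--Reiss distribution with unit-Fr\'echet margins. We use the parametrization of \citet{as}, in which $\ln Z_e$ is normal with mean $-2\delta_e^2$ and variance $4\delta_e^2$. Put $p_{vj}=\sum_{e\in\pth{v}{j}}\delta_e^2$. By Propositions~4.2 and~4.4 of that paper, $\ln A$ is Gaussian with means $-2p_{uv}$ and covariances $2(p_{uv}+p_{uj}-p_{vj})$, and $G$ is the H\"usler--Reiss distribution with parameter matrix $(p_{vj})$.

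Theorem~\ref{thm:doa} puts normalized maxima within $1/(eN)$ of this structured distribution, for all graphs and all parameters. For the log-normal approximation of the conditional law, it remains to estimate $\theta$.

\begin{prop}[Effective dimension]\label{prop:hr}
Let $\bar p=\max_v p_{uv}$.
\begin{itemize}
\item[(a)] On every block graph, $\theta\le\exp\bigl(\sqrt{8\bar p\ln|V|}\bigr)$.
\item[(b)] If $\G$ is a path with endpoint $u$, then $\theta\le2e^{2\bar p}$.
\item[(c)] If moreover $\delta_e=\delta>0$ for all $e$, there is $\kappa>0$, depending only on $\delta$, such that $\P(A\le x)\ge\kappa$ and $\ell(1/x)\ge\kappa(|V|-1)$ when $x_v=1$ for all $v\ne u$.
\end{itemize}
\end{prop}

\begin{example}
Keep $\bar p$ fixed. By (a), the log-normal approximation holds uniformly in $x\ge\varepsilon$ as soon as $\ln|V|\le c(\ln t)^2$ for some $c<1/(8\bar p)$. This allows more nodes than any power of $t$. By (b), on a path the error is at most $2e^{2\bar p}/(\varepsilon t)$, however finely the path is subdivided. If instead the path is extended with $\delta$ fixed, then by (c) the criterion in Corollary~\ref{cor:iff} for the event $\{\max_{v\ne u}X_v\le X_u\}$ becomes $|V|=o(t)$.
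\hfill$\diamondsuit$
\end{example}

\section{Conclusion}\label{sec:concl}

We have turned the limit theorem for Markov random fields on block graphs into inequalities at finite levels. For general cliques, the error can grow linearly with the number of nodes even when the increments contract. For max-stable cliques, the relevant measure of size is the stable tail dependence function, and sample maxima converge at a rate that involves no measure of size at all.

Some questions remain open. We do not claim that the constant $1/e$ in~\eqref{eq:doa} is optimal. When $\ell(1/x)$ is of the same order as $t$, we have bounds but no limit. Finally, the proofs use that each separator is a single node, so that the branch behind it acts through a monotone function of one variable. We do not know whether~\eqref{eq:main} or~\eqref{eq:sandwich} has a counterpart on decomposable graphs.

\appendix

\section{Proofs for Section~\ref{sec:tails}}\label{app:tails}

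\subsection{Proof of Theorem~\ref{thm:general}}

Write $T_v=T_v(x)$ and work under $\P_t$. For $i=0,\ldots,m$, let $Y^{(i)}$ be equal to $X$ on $H_i$, and extend it by $Y^{(i)}_{R_l}=Y^{(i)}_{s_l}Z_l$ for $l=i+1,\ldots,m$. Then $Y^{(0)}=tA$ and $Y^{(m)}=X$.

Fix $i\ge1$ and put $D_i=\bigcup_{v\in R_i}D(v)$. Let $\mathcal F$ be the $\sigma$-field generated by $X_{H_{i-1}}$ and $Z_{i+1},\ldots,Z_m$. Outside $D_i$, the fields $Y^{(i)}$ and $Y^{(i-1)}$ coincide and are $\mathcal F$-measurable. The vector $T_{R_i}$ is $\mathcal F$-measurable too. On $D_i$, we have $Y^{(i)}\le tx$ if and only if $X_{R_i}\le tT_{R_i}$, and $Y^{(i-1)}\le tx$ if and only if $X_{s_i}Z_i\le tT_{R_i}$. Conditioning on $\mathcal F$ gives
\[
\bigl|\P_t(Y^{(i)}\le tx)-\P_t(Y^{(i-1)}\le tx)\bigr|\le\E_t[d_i(X_{s_i},tT_{R_i})].
\]
Summing over $i$ proves~\eqref{eq:general}.

\paragraph{\mdseries\itshape Part (a).}
We use induction on $m$. The points $x$ in (a) are dense, so the claim for $m-1$ cliques implies that $X_{H_{m-1}}/t$ converges weakly to $A_{H_{m-1}}$. For $m=1$ this convergence is trivial. Hence $X_{s_i}/t$ converges weakly to $A_{s_i}$ for every $i\le m$.

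Let $z\in(0,\infty)^{R_i}$ and $a_t\to a$. Then $d_i(ta_t,tz)\to0$ in each of the following cases:
\begin{itemize}
\item $a>0$ and $\P(aZ_{s_i,v}=z_v)=0$ for all $v\in R_i$, by (H1);
\item $a=0$ and $\P(A_{s_i}=0)>0$, by (H2), since both probabilities in $d_i$ tend to one.
\end{itemize}
If $A_{s_i}Z_{s_i,v}=T_v$, then $A_j=x_j$ for some $j\in D(v)$, which has probability zero. As $A_{s_i}$, $Z_i$ and $T_{R_i}$ are independent, one of the two cases applies to almost every value $(a,z)$ of $(A_{s_i},T_{R_i})$. The extended continuous mapping theorem \citep[Theorem~18.11]{vdv} and the bound $d_i\le1$ yield $\E_t[d_i(X_{s_i},tz)]\to0$ for almost every value $z$ of $T_{R_i}$. Integrate over $z$ by bounded convergence.

\paragraph{\mdseries\itshape Part (b).}
The increments along a shortest path are independent, so
\[
\E[T_v^{-\gamma}]\le\sum_{j\in D(v)}x_j^{-\gamma}\E[A_{vj}^\gamma]\le\sum_{j\in D(v)}x_j^{-\gamma}\rho^{|j|-|v|}.
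\]
The right-hand side of~\eqref{eq:general} is at most $Lt^{-\gamma}\sum_{v\ne u}\E[T_v^{-\gamma}]$. Exchanging the sums over $v$ and $j$ gives~\eqref{eq:rate}. \qed

\subsection{An inequality that propagates towards the root}

In this subsection, $\zeta$ is a unit-Fr\'echet variable. The functions $k$ and $q$ below will be the probabilities that a branch of the graph stays below given thresholds, under the true and the limiting dynamics respectively, as functions of the value at the top of the branch.

\begin{definition}\label{def:adm}
Let $k,q:[0,\infty)\to[0,1]$ be non-increasing with $k\le q$ and $q(0)=1$. Let $\iota\ge0$ and suppose that $\lambda=\iota+\int(1-q)\,\diff\pi$ is finite. The triple $(k,q,\iota)$ is \emph{admissible} if, for all $a,c\ge0$ and all non-increasing $\varphi:[0,\infty)\to[0,c]$,
\begin{multline}\label{eq:adm}
\E\bigl[\varphi(\zeta)\{q(a)-k(a\vee\zeta)\}\bigr]\\
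\le c\,\iota+c\int\{1-q(a\wedge r)\}\,\pi(\diff r)+\int\varphi(r)\{q(a)-q(a\vee r)\}\,\pi(\diff r).
\end{multline}
\end{definition}

Since $q(a\wedge r)+q(a\vee r)=q(a)+q(r)$, the right-hand side of~\eqref{eq:adm} for $c=1$ equals
\begin{equation}\label{eq:adm2}
\lambda-\int_a^\infty\{1-\varphi(r)\}\{q(a)-q(r)\}\,\pi(\diff r).
\end{equation}
For $z\in(0,\infty]$, the \emph{indicator triple} is given by $k(a)=q(a)=\ind\{a\le z\}$ and $\iota=0$. It is admissible: the law of $\zeta$ is $e^{-1/r}\pi(\diff r)\le\pi(\diff r)$, so the left-hand side of~\eqref{eq:adm} is bounded by the last term on the right.

\begin{lem}\label{lem:key}
Let $\mu_C$ be an exponent measure on $C=\{s\}\cup R$, where $s\notin R$. Let $Z$ and $M(a)$ be the $R$-components of $Z^{(s)}$ and $M^{(s)}(a)$. Let $(k_j,q_j,\iota_j)$, $j\in R$, be admissible. Put $g(y)=\prod_{j\in R}k_j(y_j)$, $Q(y)=\prod_{j\in R}q_j(y_j)$ and
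\begin{gather*}
k(a)=\E[g(aZ\vee M(a))],\qquad q(a)=\E[Q(aZ)],\\
\iota=\sum_{j\in R}\iota_j+\int_{\{y_s=0\}}\{1-Q(y_R)\}\,\mu_C(\diff y).
\end{gather*}
\begin{itemize}
\item[(a)] The triple $(k,q,\iota)$ is admissible.
\item[(b)] If $\omega_j\ge0$ and $\E[k_j(a\vee\zeta)]\ge\omega_jq_j(a)$ for all $a\ge0$ and $j\in R$, then $\E[k(a\vee\zeta)]\ge q(a)\prod_j\omega_j$ for all $a\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
The functions $k$ and $q$ are non-increasing, with $k\le q$ and $q(0)=1$. By~\eqref{eq:polar},
\begin{equation}\label{eq:lambda}
\lambda=\sum_j\iota_j+\int\{1-Q(y_R)\}\,\mu_C(\diff y),
\end{equation}
which is finite because $1-Q(y)\le\sum_j\{1-q_j(y_j)\}$.

To prove~\eqref{eq:adm} we may take $c=1$. We may also assume that $\varphi=1$ on $[0,a]$. Indeed, this change keeps $\varphi$ non-increasing, leaves~\eqref{eq:adm2} as it is, and does not decrease the left-hand side of~\eqref{eq:adm}, whose integrand is non-negative. Let $\xi$ be max-stable with exponent measure $\mu_C$ and independent of $Z$.

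\smallskip
\emph{Step 1: passing to the unconditional vector.} We claim that
\begin{equation}\label{eq:step1}
\E[\varphi(\xi_s)k(a\vee\xi_s)]\ge\E[\varphi(\xi_s)g(aZ\vee\xi_R)].
\end{equation}
The event $\{\xi_s\le a\}$ contributes $\P(\xi_s\le a)\,k(a)$ to both sides, by the first identity in~\eqref{eq:cond}. On $\{\xi_s>a\}$, the second identity gives $k(\xi_s)=\E[g(\xi_R)\mid\xi_s]$, and $g(\xi_R)\ge g(aZ\vee\xi_R)$. This proves~\eqref{eq:step1}. The left-hand side of~\eqref{eq:adm} is therefore at most $\E[J(aZ)]$, where
\[
J(b)=\E\bigl[\varphi(\xi_s)\{Q(b)-g(b\vee\xi_R)\}\bigr],\qquad b\in[0,\infty)^R.
\]

\emph{Step 2: one branch at a time.} Fix $b$ and order $R$ in any way. For $y\in[0,\infty)^C$, put
\[
\Phi_j(y)=\varphi(y_s)\prod_{l<j}q_l(b_l\vee y_l)\prod_{l>j}q_l(b_l),
\qquad c_j=\prod_{l\ne j}q_l(b_l).
\]
The function $\Phi_j$ is non-increasing and bounded by $c_j\le1$. Write $Q(b)-g(b\vee\xi_R)$ as a telescoping sum and use $k_l\le q_l$ for $l<j$. This gives
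\[
J(b)\le\sum_j\E\bigl[\Phi_j(\xi)\{q_j(b_j)-k_j(b_j\vee\xi_j)\}\bigr],
\]
where the terms in braces are non-negative. Now condition on $\xi_j$ in the $j$-th term. By~\eqref{eq:cond} with $j$ in place of $s$,
\[
\E[\Phi_j(\xi)\mid\xi_j=r]\le\E[\Phi_j(rZ^{(j)})]=:\varphi_j(r).
\]
The function $\varphi_j$ is non-increasing with values in $[0,c_j]$. Apply~\eqref{eq:adm} to the $j$-th triple, with $(b_j,c_j,\varphi_j)$ in place of $(a,c,\varphi)$. By~\eqref{eq:polar}, the $j$-th term is then at most
\[
\iota_j+\int c_j\{1-q_j(b_j\wedge y_j)\}\,\mu_C(\diff y)+\int\Phi_j(y)\{q_j(b_j)-q_j(b_j\vee y_j)\}\,\mu_C(\diff y);
\]
both integrands vanish on $\{y_j=0\}$. The last integrands telescope when summed over $j$, so that
\begin{equation}\label{eq:step2}
J(b)\le\sum_j\iota_j+\int\Bigl[\sum_jc_j\{1-q_j(b_j\wedge y_j)\}+\varphi(y_s)\{Q(b)-Q(b\vee y_R)\}\Bigr]\mu_C(\diff y).
\end{equation}

\emph{Step 3: the errors of the branches do not add up.} For all $b,y\in[0,\infty)^R$,
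\begin{equation}\label{eq:step3}
\sum_jc_j\{1-q_j(b_j\wedge y_j)\}+Q(b)-Q(b\vee y)\le1-Q(y).
\end{equation}
To see this, put $\alpha_j=q_j(b_j)$ and $\beta_j=q_j(y_j)$, so that $q_j(b_j\wedge y_j)=\alpha_j\vee\beta_j$ and $q_j(b_j\vee y_j)=\alpha_j\wedge\beta_j$. Let $U$ be uniform on $[0,1]^R$ and consider the events
\[
\{U_j>\alpha_j\vee\beta_j,\ U_l\le\alpha_l\text{ for all }l\ne j\}\quad(j\in R),
\qquad
\{U\le\alpha,\ U\not\le\beta\}.
\]
They are disjoint, and their probabilities add up to the left-hand side of~\eqref{eq:step3}. All of them are contained in $\{U\not\le\beta\}$, which has probability $1-Q(y)$.

\smallskip
\emph{Step 4: averaging over $b$.} Combining~\eqref{eq:lambda}, \eqref{eq:step2} and~\eqref{eq:step3}, we find
\[
J(b)\le\lambda-\int\{1-\varphi(y_s)\}\{Q(b)-Q(b\vee y_R)\}\,\mu_C(\diff y).
\]
The integrand vanishes for $y_s\le a$. Let $Z'$ be an independent copy of $Z$. By~\eqref{eq:polar},
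\[
\E[J(aZ)]\le\lambda-\int_a^\infty\{1-\varphi(r)\}\,\E[Q(aZ)-Q(aZ\vee rZ')]\,\pi(\diff r).
\]
As $Q(aZ\vee rZ')\le Q(rZ')$, the inner expectation is at least $q(a)-q(r)$. Thus $\E[J(aZ)]$ is bounded by~\eqref{eq:adm2}, which proves (a).

\smallskip
For (b), take $\varphi=1$ in~\eqref{eq:step1} and apply~\eqref{eq:assoc} conditionally on $Z$:
\[
\E[k(a\vee\zeta)]\ge\E\Bigl[\prod_jk_j(aZ_j\vee\xi_j)\Bigr]\ge\E\Bigl[\prod_j\omega_jq_j(aZ_j)\Bigr]=q(a)\prod_j\omega_j.\qedhere
\]
\end{proof}

If $\mu_C$ is concentrated on the diagonal, then $Z=(1,\ldots,1)$, $M(a)\le aZ$ and $\mu_C(y_s=0)=0$. The triple in Lemma~\ref{lem:key} is then the \emph{product} $(\prod_jk_j,\prod_jq_j,\sum_j\iota_j)$. So both parts of the lemma apply to products as well.

\begin{lem}\label{lem:root}
Let Assumption~\ref{ass:ms} hold and let $z\in(0,\infty]^V$. Put $k(a)=\P_a(X\le z)$ and $q(a)=\P(aA\le z)$. Then $k$ is non-increasing, $k\le q$, and for all $a\ge0$,
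\[
\E[k(a\vee\zeta)]\ge q(a)-\ell(1/z),
\qquad
\E[k(a\vee\zeta)]\ge q(a)\exp\Bigl(-\sum_{v\in V}\frac1{z_v}\Bigr).
\]
\end{lem}

\begin{proof}
For $v\in V$, let $k_v(a)$ be the probability that $X_j\le z_j$ for all $j\in D(v)$ when the kernels are started from the value $a$ at $v$. Put $q_v(a)=\P(a\le T_v(z))$ and
\[
\iota_v=\sum_{i:\,s_i\in D(v)}\int_{\{y_{s_i}=0\}}\Bigl\{1-\prod_{j\in R_i}q_j(y_j)\Bigr\}\,\mu_{C_i}(\diff y).
\]
For each clique $C_i$ with $s_i=v$, Lemma~\ref{lem:key} builds a triple from those of the nodes in $R_i$. By conditional independence of the branches, $(k_v,q_v,\iota_v)$ is the product of these triples and of the indicator triple for $z_v$. By induction from the leaves, it is admissible.

At the root we have $k_u=k$ and $q_u=q$. Moreover, $\int(1-q_u)\,\diff\pi=\E[1/T_u(z)]$ is the first term of $\ell(1/z)$ in~\eqref{eq:ell}, and $\iota_u$ is the second one, by independence of the $T_j(z)$, $j\in R_i$. So $\lambda=\ell(1/z)$, and~\eqref{eq:adm} with $\varphi=c=1$ is the first inequality.

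The indicator triple for $z_v$ satisfies the hypothesis of Lemma~\ref{lem:key}(b) with $\omega=e^{-1/z_v}$. The same induction gives the second inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:doa}}

Lemma~\ref{lem:root} with $a=0$ gives the lower bound in~\eqref{eq:sandwich}.

\paragraph{\mdseries\itshape The exponent measure.}
We glue the clique measures as is done for extremal graphical models \citep{eis,mes}. Let $\mu^{(0)}=\pi$. For measurable $f\ge0$ on $[0,\infty)^{H_{i-1}}\times[0,\infty)^{R_i}$ with $f(0)=0$, put
\begin{equation}\label{eq:glue}
\int f\,\diff\mu^{(i)}=\int\E[f(y,y_{s_i}Z_i)]\,\mu^{(i-1)}(\diff y)+\int_{\{y_{s_i}=0\}}f(0,y_{R_i})\,\mu_{C_i}(\diff y).
\end{equation}
By induction and~\eqref{eq:polar}, $\mu^{(i)}$ is an exponent measure on $H_i$ with margins $\mu^{(i-1)}$ on $H_{i-1}$ and $\mu_{C_i}$ on $C_i$. Unrolling the recursion writes $\mu^{(m)}(y\not\le x)$ as a sum of $m+1$ terms, and these are the terms in~\eqref{eq:ell}. Hence $G$ is the max-stable distribution function with exponent measure $\mu^{(m)}$. In particular, $\ell$ is homogeneous of order one.

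\paragraph{\mdseries\itshape The upper bound.}
Let $X^{(i)}$ be max-stable on $H_i$ with exponent measure $\mu^{(i)}$, and extend it to $V$ by the kernels $K_{i+1},\ldots,K_m$. Then $X^{(1)}\sim F$ and $X^{(m)}\sim G$. It suffices to show that $\P(X^{(i-1)}\le x)\le\P(X^{(i)}\le x)$ for $i\ge2$.

For both fields, the conditional probability of staying below $x$, given the values $y$ on $H_i$, is the same product $\prod_{v\in H_i}h_v(y_v)$. The functions $h_v$ take values in $[0,1]$, and they are non-increasing because the kernels are stochastically increasing. Choose independent variables $\tau_v$ in $[0,\infty]$ with $h_v(a)=\P(a\le\tau_v)$ for all but countably many $a$. Both fields have continuous margins. After conditioning on $(\tau_v)$, it is therefore enough to compare their distribution functions on $H_i$, at a point $z>0$ say.

Write $H=H_{i-1}$, $R=R_i$ and $s=s_i$. Let $\tilde Z$ be the vector $Z^{(s)}$ of the measure $\mu^{(i-1)}$. By~\eqref{eq:glue}, the corresponding vector of $\mu^{(i)}$ is $(\tilde Z,Z_i)$, with independent parts. Put
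\[
B_1=\{y_s\le a,\ y_H\not\le z_H\},\qquad B_2=\{y_s\le a,\ y_R\not\le z_R\}.
\]
Condition on the value $a$ at $s$, which is unit-Fr\'echet for both fields. By~\eqref{eq:condcdf}, the two conditional distribution functions equal $\P(a\tilde Z\le z_H)\P(aZ_i\le z_R)$ multiplied by
\begin{equation}\label{eq:twofactors}
e^{-\mu^{(i)}(B_1)-\mu^{(i)}(B_2)}\quad\text{for }X^{(i-1)},
\qquad
e^{-\mu^{(i)}(B_1\cup B_2)}\quad\text{for }X^{(i)}.
\end{equation}
The first factor is at most the second, and~\eqref{eq:sandwich} follows.

\paragraph{\mdseries\itshape Sample maxima.}
With $\lambda=\ell(1/x)$, inequality~\eqref{eq:sandwich} gives $(1-\lambda/N)_+^N\le F^N(Nx)\le e^{-\lambda}$. The gap between these bounds is zero at $\lambda=0$, and it is at most $e^{-N}\le1/(eN)$ for $\lambda\ge N$. At a critical point in $(0,N)$ we have $e^{-\lambda}=(1-\lambda/N)^{N-1}$, so the gap there is $\lambda e^{-\lambda}/N\le1/(eN)$. This proves~\eqref{eq:doa}.

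For the last claim, take a path with three nodes, rooted in the middle, whose two increments are distributed as a non-degenerate log-normal variable $Z$ with mean one. Let $x=(1,\infty,1)$, $p(r)=\P(rZ>1)$ and $I_l(r)=\int_0^rp^l\,\diff\pi$. By~\eqref{eq:twofactors} with $a=Nr$,
\[
G(Nx)-F(Nx)=\frac1N\int\{1-p(r)\}^2e^{-2I_1(r)/N}\bigl(e^{I_2(r)/N}-1\bigr)e^{-1/(Nr)}\,\pi(\diff r).
\]
Fatou's lemma gives $\liminf_N N^2\{G(Nx)-F(Nx)\}\ge\int(1-p)^2I_2\,\diff\pi>0$. Finally,
\[
G(x)-F^N(Nx)\ge NF^{N-1}(Nx)\{G(Nx)-F(Nx)\}
\]
and $F^{N-1}(Nx)\to G(x)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:root} with $z=tx$ and $z_u=\infty$. Then $k(t)=\P_t(X/t\le x)$, $q(t)=\P(A\le x)$ and $\ell(1/z)=\ell(1/x)/t$. We have
\[
\E[k(t\vee\zeta)]\le k(t)\le q(t),
\]
so the lemma with $a=t$ yields~\eqref{eq:main} and the lower bound in~\eqref{eq:main2}. By monotonicity of $k$ and by~\eqref{eq:sandwich},
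\[
e^{-1/t}k(t)=\P(\zeta\le t)\,k(t)\le\E[k(\zeta)]=F(z)\le e^{-\ell(1/x)/t},
\]
which is the upper bound in~\eqref{eq:main2}. \qed

\subsection{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:coupling}}

In Corollary~\ref{cor:iff}, sufficiency follows from~\eqref{eq:main}. Suppose the condition fails. Then there is $\eta>0$ such that $\ell_n(1/x_n)\ge\eta t_n$ and $\P(A^{[n]}\le x_n)\ge\eta$ along a subsequence. Choose $c$ with $e^{-\eta/c}<\eta/2$. By~\eqref{eq:main2}, the conditional probability at level $ct_n$ is eventually below $\eta/2$ along that subsequence, so the difference does not tend to zero.

For Corollary~\ref{cor:coupling}, put $X_u=t$ and $X_{R_i}=X_{s_i}Z_i\vee M_i(X_{s_i})$. Here $M_i$ consists of the $R_i$-components of $M^{(s_i)}$, built from a separate independent Poisson process for each clique. Then $X\sim\P_t$, and $X\ge tA$ by induction. Applying~\eqref{eq:main} with a single finite coordinate gives
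\[
\P(A_v\le r<X_v/t)\le\frac1{tr},\qquad r>0.
\]
If $X_v/t>(1+\eta)(A_v\vee\varepsilon)$, then $A_v\le\varepsilon(1+\eta)^l<X_v/t$ for some integer $l\ge0$. Sum over $l$ and $v$. \qed

\section{Proofs for Section~\ref{sec:hr}}\label{app:hr}

\subsection{Proof of Proposition~\ref{prop:hr}}

The increments have mean one, so $\theta=\E[\max_vA_v]$. For $\beta\ge1$ we have $\E[A_v^\beta]=\exp\{2p_{uv}\beta(\beta-1)\}$.

\paragraph{\mdseries\itshape Part (a).}
By Jensen's inequality,
\[
\theta\le\Bigl(\sum_v\E[A_v^\beta]\Bigr)^{1/\beta}\le\exp\bigl\{\beta^{-1}\ln|V|+2\bar p(\beta-1)\bigr\}.
\]
Take $\beta=1+\sqrt{\ln|V|/(2\bar p)}$. Each of the two terms in the exponent is then at most $\sqrt{2\bar p\ln|V|}$.

\paragraph{\mdseries\itshape Part (b).}
Along the path, $A$ is a martingale whose last term has second moment $e^{4\bar p}$. Doob's $L^2$ inequality gives $\theta\le2e^{2\bar p}$.

\paragraph{\mdseries\itshape Part (c).}
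Let $S$ be the supremum, over $l\ge1$, of the product of the first $l$ terms of an infinite sequence of independent increments. The logarithms of these products form a Gaussian random walk with negative drift. Its supremum is finite and its first step is unbounded below, so $\P(S\le1/2)>0$. Put
\[
\kappa=\int_1^\infty\P(rS\le1)\,\pi(\diff r)>0.
\]
Then $\P(A\le x)\ge\P(S\le1)\ge\kappa$. Splitting according to the last node with an exceedance and using~\eqref{eq:glue}, we get
\[
\ell(1/x)=\sum_{v\ne u}\mu^{(m)}\bigl(y_v>1,\ y_j\le1\text{ for all }j\in D(v)\setminus v\bigr)\ge\kappa(|V|-1).
\]
This completes the proof. \qed

\end{document}
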